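\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=3cm]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand*{\E}{\mathbb{E}}
\newcommand*{\PP}{\mathbb{P}}
\newcommand*{\ee}{\mathrm{e}}
\newcommand*{\cX}{\mathcal{X}}
\newcommand*{\cY}{\mathcal{Y}}
\newcommand*{\eps}{\varepsilon}
\newcommand*{\id}{\mathrm{id}}
\newcommand*{\di}{\mathrm{d}}
\DeclareMathOperator{\tr}{tr}

\title{A short proof of the generalisation bound\\ for the effective dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The effective dimension is a capacity measure for classical and quantum models that is built from the Fisher information. Abbas, Sutter, Zoufal, Lucchi, Figalli and Woerner justified it by a generalisation bound, which they derived by covering the parameter space in the Fisher metric. We prove this bound in half a page from Hoeffding's inequality and two ordinary grids. The proof needs no assumption on the Fisher information, and it shows that the factor containing the effective dimension can be replaced by $1$. The constant is explicit and depends only on the number of parameters and the H\"older exponent of the loss. An example shows that a constant which is independent of the model has to depend on this exponent.
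\end{abstract}

\section{Introduction}
A generalisation bound says how far the error of a model on its training set can be from its error on new data. In their comparison of quantum and classical neural networks, Abbas et al.~\cite[Theorem~3.2]{abbas} gave such a bound in terms of the \emph{effective dimension}, a variant of a quantity introduced in~\cite{berezniuk}. It is the main theorem of their paper.

Their argument has a geometric and a probabilistic part. The geometric part compares the Fisher information matrices at different parameters, diagonalises one of them, counts boxes in the resulting metric, and turns the count into an averaged determinant. The probabilistic part applies Hoeffding's inequality at the centres of the boxes, following~\cite[Chapter~3]{mohri}. A change of scale then joins the two parts.

Later work keeps the geometry. The local bound in~\cite{local} reuses both parts. In~\cite{datres}, Fisher balls are counted with the help of a second scale, which weakens the assumptions on the Fisher information but changes the dimension and the rate. Other bounds assume a lower bound on the Fisher determinant~\cite{khanal}, or a loss that is Lipschitz in the Fisher metric~\cite{ky}. We know of no other proof of the bound of~\cite{abbas} in the literature.

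We show that the geometric part and the change of scale can both be dropped. The factor containing the effective dimension is at least $1$, so it is enough to prove the bound without it. For this we apply Hoeffding's inequality to the losses on a coarse grid, and to the differences between the losses on a fine grid and on the coarse one. The coarse grid has few points and the differences are small, so both union bounds are affordable.

Passing between grids is the idea of \emph{chaining}, which goes back to Kolmogorov and Dudley~\cite{dudley} and was applied to quantum models in~\cite{caro}. Much sharper tail bounds for empirical processes are due to Alexander~\cite{alexander}, Massart~\cite{massart} and Talagrand~\cite{talagrand}, and an estimate like ours could be extracted from that deeper theory. We use none of it. Our contribution is to observe that the bound of~\cite{abbas} follows from an estimate of this kind, and that a single link of the chain proves it.

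Section~\ref{sec_models} fixes the setting. Section~\ref{sec_ed} states the bound and explains what its constant can depend on. The whole proof is in Appendix~\ref{app_proof}. Appendix~\ref{app_constant} contains two supplements on the constant, which the proof does not use.

\section{Statistical models and loss functions}\label{sec_models}
Let $\Theta=[-1,1]^d$, and write $\mathrm{P}(\cY)$ for the set of distributions on the output space $\cY$. A model assigns to each input $x\in\cX$ and each $\theta\in\Theta$ a prediction $p(\cdot|x;\theta)\in\mathrm{P}(\cY)$. We denote the total variation distance by $\|\cdot\|_1$, and logarithms are natural. As in~\cite{abbas}, the model is $M_1$-Lipschitz in the supremum norm:\footnote{This is the form in which the assumption is used in~\cite[proof of Lemma~B.2]{abbas}. Suppose that another reading of the norms gives~\eqref{eq_model} only with $KM_1$ in place of $M_1$, for an integer $K$. For example, $K=|\cY|$ for the entrywise norm on a finite output space. Then Theorem~\ref{thm_main} holds with the same $M$ and the constant $K^dc_{d,\alpha}$: cut $\Theta$ into $K^d$ equal cubes, rescale each to $\Theta$, and apply~\eqref{eq_strong} to each.}
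\begin{align}\label{eq_model}
\sup_{x\in\cX}\|p(\cdot|x;\theta)-p(\cdot|x;\theta')\|_1\leq M_1\|\theta-\theta'\|_\infty\, .
\end{align}
The loss is a map $L:\mathrm{P}(\cY)\times\mathrm{P}(\cY)\to[-B/2,B/2]$ with $B>0$, and for some $\alpha\in(0,1]$ it satisfies
\begin{align}\label{eq_loss}
|L(\mu,\nu)-L(\mu',\nu)|\leq M_2\|\mu-\mu'\|_1^\alpha\, .
\end{align}

The data $z_i=(x_i,y_i)$, $i=1,\ldots,n$, are i.i.d.\ with an arbitrary distribution. The loss on a sample $z=(x,y)$ is $\ell_\theta(z):=L(p(\cdot|x;\theta),\delta_y)$, assumed measurable in $z$. The expected and empirical risks are
\begin{align*}
R(\theta):=\E[\ell_\theta(z_1)]\qquad\text{and}\qquad R_n(\theta):=\frac1n\sum_{i=1}^n\ell_\theta(z_i)\, .
\end{align*}
With $M:=M_1^\alpha M_2$, the assumptions give, for all $z$,
\begin{align}\label{eq_holder}
|\ell_\theta(z)|\leq B/2\qquad\text{and}\qquad|\ell_\theta(z)-\ell_{\theta'}(z)|\leq M\|\theta-\theta'\|_\infty^\alpha\, .
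\end{align}
This is all that the proof uses about the model and the loss.\footnote{In particular, a sample may also be a pair $(r,q)$ of input and output distributions, as in~\cite[Appendix~B.1]{abbas}. Averaging the predictions over $r$ does not increase their distance, so~\eqref{eq_holder} still holds.}

\section{Effective dimension and generalisation}\label{sec_ed}

\subsection{The Fisher information}
A prior $p(x)$ turns the model into a joint distribution $p(x,y;\theta)=p(y|x;\theta)p(x)$. Its Fisher information matrix and the normalised version of this matrix are
\begin{align*}
F(\theta):=\E_{p(\cdot,\cdot;\theta)}\big[\nabla_\theta\log p\,(\nabla_\theta\log p)^{\mathsf T}\big]
\qquad\text{and}\qquad
\hat F(\theta):=\frac{d\,V_\Theta}{\int_\Theta\tr F(\theta')\,\di\theta'}\,F(\theta)\, ,
\end{align*}
where $V_\Theta=2^d$. Both are positive semidefinite.

\subsection{The effective dimension}
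\begin{definition}[\cite{berezniuk,abbas}]
For $\gamma\in(0,1]$ and real $n>1$, put $\kappa_n:=\gamma n/(2\pi\log n)$. The \emph{effective dimension} $d_{\gamma,n}$ is determined by\footnote{Taking logarithms gives the formula in~\cite[Definition~3.1]{abbas}. If $\kappa_n=1$, then $d_{\gamma,n}$ is undefined and we take~\eqref{eq_dim} as the meaning of its left-hand side.}
\begin{align}\label{eq_dim}
\kappa_n^{d_{\gamma,n}/2}=\frac1{V_\Theta}\int_\Theta\sqrt{\det\big(\id_d+\kappa_n\hat F(\theta)\big)}\,\di\theta\, .
\end{align}
\end{definition}

\subsection{Generalisation error bounds}
\begin{theorem}[Generalisation bound]\label{thm_main}
Suppose that the model satisfies~\eqref{eq_model}, and that the loss has values in $[-B/2,B/2]$ and satisfies~\eqref{eq_loss}. Put $M=M_1^\alpha M_2$ and $c_{d,\alpha}:=2+2^{d+1}(2d/\alpha)^{d/(2\alpha)}$. For every $\gamma\in(0,1]$ and every integer $n\geq2$,
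\begin{align}
&\PP\left(\sup_{\theta\in\Theta}|R(\theta)-R_n(\theta)|\geq4M\sqrt{\frac{2\pi\log n}{\gamma n}}\right)\nonumber\\
&\hspace{25mm}\leq c_{d,\alpha}\exp\left(-\frac{16M^2\pi\log n}{B^2\gamma}\right)\label{eq_strong}\\
&\hspace{25mm}\leq c_{d,\alpha}\left(\frac{\gamma n^{1/\alpha}}{2\pi\log n^{1/\alpha}}\right)^{d_{\gamma,n^{1/\alpha}}/2}\exp\left(-\frac{16M^2\pi\log n}{B^2\gamma}\right),\label{eq_bound}
\end{align}
where the last line applies whenever $\hat F$ is defined.
\end{theorem}

We prove this in Appendix~\ref{app_proof}. The bound~\eqref{eq_bound} is that of~\cite[Theorem~3.2]{abbas}, with the same threshold, exponent and range of $\gamma$ and $n$ (for $n=1$ it is undefined). That theorem fixes a model and a loss, and asserts that one constant, written $c_{d,\Lambda}$, works for all $\gamma$ and $n$. It also assumes that $\hat F$ has full rank and that $\|\nabla_\theta\log\hat F\|\leq\Lambda$ on $\Theta$. Theorem~\ref{thm_main} needs neither assumption, and for each H\"older exponent its constant depends on $d$ alone.

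\begin{remark}[Degenerate models and the choice of $\gamma$]
Theorem~\ref{thm_main} applies directly to models with a singular Fisher information matrix, which are treated in~\cite[Appendix~B.5]{abbas} by discretising the model. Moreover, if $M>0$, the bound~\eqref{eq_strong} tends to zero as $n\to\infty$ for every $\gamma\in(0,1]$, so $\gamma$ need not be small.
\end{remark}

\subsection{The constant in the bound}
The notation $c_{d,\Lambda}$ does not display $\alpha$, so one may ask for a constant that is independent of it. This is possible if the constant may depend on the model instead.

\begin{remark}[A constant that is independent of the loss]\label{rmk_model}
If $\hat F$ has full rank, then $v:=V_\Theta^{-1}\int_\Theta(\det\hat F(\theta))^{1/2}\,\di\theta$ is positive. The probability in Theorem~\ref{thm_main} is then also bounded by~\eqref{eq_bound} with $2^{d+1}\max\{1,1/v\}$ in place of $c_{d,\alpha}$. One grid suffices for this, see Appendix~\ref{app_model}.
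\end{remark}

The constant can thus be made independent of the model, or independent of the loss. It cannot be both: the statement in~\cite{abbas} is false if $c_{d,\Lambda}$ is read as one number that serves all models and all exponents $\alpha$.

\begin{proposition}[No constant serves all models and all exponents]\label{prop_example}
Let $d=33$ and $B=\gamma=1$. There is a sequence of models, losses, exponents $\alpha$ and sample sizes $n$, satisfying~\eqref{eq_model} and~\eqref{eq_loss}, with the following properties. Each $\hat F$ is constant and has full rank, so that $\Lambda=0$. The probability in Theorem~\ref{thm_main} equals $1$. The expression multiplying $c_{d,\alpha}$ in~\eqref{eq_bound} tends to $0$.
\end{proposition}

The example is constructed in Appendix~\ref{app_example}. It exploits a step in~\cite[Lemma~B.2]{abbas}, where the covering balls are taken in the metric $\hat F$ but the variation of the risk on them is estimated as if their radius were measured in $\|\cdot\|_\infty$. Converting one radius into the other involves the smallest eigenvalue of $\hat F$, which $d$ and $\Lambda$ do not control.

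\section{Conclusion}
The generalisation bound for the effective dimension follows from the boundedness and H\"older continuity of the loss, by Hoeffding's inequality on two grids. The only property of the Fisher information that enters is positive semidefiniteness. Our constant grows quickly with $d$, and the argument says nothing against the empirical evidence for the effective dimension in~\cite{abbas,local}. It does show that a bound of this form can demonstrate a benefit of the Fisher geometry only if its constant is controlled as well.

\appendix

\section{Proof of Theorem~\ref{thm_main}}\label{app_proof}
We use one external result, Hoeffding's inequality~\cite[Theorem~2]{hoeffding}: the average of $n$ i.i.d.\ random variables with values in an interval of length $b$ differs from its mean by at least $u>0$ with probability at most $2\exp(-2nu^2/b^2)$.

Since $\hat F$ is positive semidefinite, the determinant in~\eqref{eq_dim} is at least $1$. Hence~\eqref{eq_bound} follows from~\eqref{eq_strong}. To prove~\eqref{eq_strong}, put
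\begin{align*}
S:=R-R_n\, ,\qquad D:=\frac d\alpha\, ,\qquad\eps:=4M\sqrt{\frac{2\pi\log n}{\gamma n}}\, ,\qquad t:=\frac{n\eps^2}{2B^2}=\frac{16M^2\pi\log n}{B^2\gamma}\, .
\end{align*}
We must show that $\PP(\sup_\Theta|S|\geq\eps)\leq c_{d,\alpha}\ee^{-t}$. This is trivial for $M=0$, so let $M>0$. From $32\pi/\gamma>100$ and $n\log n>1$ we get
\begin{align}\label{eq_eps}
n\eps^2\geq100M^2\log n\qquad\text{and}\qquad\eps\geq10M/n\, .
\end{align}

For real $k\geq1$, cut $\Theta$ into $\lceil k^{1/\alpha}\rceil^d$ equal cubes. Let $G_k$ be the set of their centres, and let $g_k(\theta)$ be a centre nearest to $\theta$. Then $\|\theta-g_k(\theta)\|_\infty\leq k^{-1/\alpha}$, and with~\eqref{eq_holder} we have
\begin{align}\label{eq_grid}
|G_k|\leq2^dk^D\qquad\text{and}\qquad|\ell_\theta-\ell_{g_k(\theta)}|\leq M/k\, .
\end{align}
We use the fine grid $G_n$ and the coarse grid $G_r$, where $r:=\sqrt{t+2D}$.

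Suppose that $\sup_\Theta|S|\geq\eps$. Rounding to $G_n$ changes $S$ by at most $2M/n\leq\eps/5$, so some $\theta\in G_n$ has $|S(\theta)|\geq4\eps/5$. For this $\theta$,
\begin{align*}
|S(g_r(\theta))|\geq3\eps/5\qquad\text{or}\qquad|S(\theta)-S(g_r(\theta))|\geq\eps/5\, .
\end{align*}
The first event concerns the average of one of $|G_r|$ fixed functions $\ell_{g_r(\theta)}$, with values in $[-B/2,B/2]$. The second concerns the average of one of $|G_n|$ fixed functions $\ell_\theta-\ell_{g_r(\theta)}$, with values in $[-M/r,M/r]$. Hoeffding's inequality and the union bound give
\begin{align*}
\PP\Big(\sup_\Theta|S|\geq\eps\Big)
&\leq2|G_r|\exp\left(-\frac{18n\eps^2}{25B^2}\right)+2|G_n|\exp\left(-\frac{n\eps^2r^2}{50M^2}\right)\\
&\leq2^{d+1}r^D\ee^{-36t/25}+2^{d+1}n^{D-2r^2}\\
&\leq2^{d+1}(2D)^{D/2}\ee^{-t}+2\ee^{-t}=c_{d,\alpha}\ee^{-t}\, .
\end{align*}
The second step uses~\eqref{eq_eps} and~\eqref{eq_grid}. The third uses
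\begin{align*}
r^D=(2D)^{D/2}\Big(1+\frac t{2D}\Big)^{D/2}\leq(2D)^{D/2}\ee^{t/4}
\qquad\text{and}\qquad
2^dn^{D-2r^2}=2^dn^{-3D}n^{-2t}\leq\ee^{-t}\, ,
\end{align*}
where the last inequality holds because $n\geq2$ and $D\geq d$. \qed

\section{Properties of the constant}\label{app_constant}
We keep the notation of Appendix~\ref{app_proof}. Let $\Phi$ be the value of~\eqref{eq_dim} at $n^{1/\alpha}$, so that the expression in~\eqref{eq_bound} is $c_{d,\alpha}\Phi\,\ee^{-t}$.

\subsection{Proof of Remark~\ref{rmk_model}}\label{app_model}
This is the usual single-net argument~\cite[Chapter~3]{mohri}. Take $k=\max\{1,\sqrt{\kappa_n}\}$. Rounding to $G_k$ changes $S$ by at most $2M/k\leq\eps/2$, so Hoeffding's inequality gives $\PP(\sup_\Theta|S|\geq\eps)\leq2^{d+1}k^D\ee^{-t}$. With $s:=2\pi\log n/\gamma\geq\ee$ we have
\begin{align*}
\kappa_{n^{1/\alpha}}/\kappa_n^{1/\alpha}=\alpha s^{1/\alpha-1}\geq\alpha\ee^{1/\alpha-1}\geq1\, .
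\end{align*}
Dropping $\id_d$ in~\eqref{eq_dim} therefore gives $\Phi\geq v\,\kappa_{n^{1/\alpha}}^{d/2}\geq v\,\kappa_n^{D/2}$. As also $\Phi\geq1$, we obtain $k^D\leq\max\{1,1/v\}\,\Phi$. \qed

\subsection{Proof of Proposition~\ref{prop_example}}\label{app_example}
One parameter will carry almost all of the Fisher information, so that the normalisation hides the other $32$. These will encode all subsets of $2n$ equally likely cells, as in the standard no-free-lunch argument~\cite[Chapter~5]{shalev}. Let $m$ be a large integer, $n:=16m$ and $\alpha:=8\log n/n$, so that $n^{1/\alpha}=\ee^{n/8}$.

\paragraph{The model}
Let $\cX$ be a single point and $\cY=[0,33)$. Put $w_{33}:=\ee^{-n}$ and $w_1=\dots=w_{32}=w:=(1-\ee^{-n})/32$. Define a probability density by
\begin{align*}
p_\theta(y):=w_j\Big(1+\tfrac12\cos\big(2\pi y-\theta_j/w_j\big)\Big)\qquad\text{for }y\in[j-1,j)\, .
\end{align*}
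The derivative $\partial p_\theta/\partial\theta_j$ vanishes outside $[j-1,j)$ and has modulus at most $1/2$. So the model is Lipschitz with $M_1=17$, both pointwise and in the sense of~\eqref{eq_model}. By periodicity, $F(\theta)=C\,\mathrm{diag}(1/w_1,\ldots,1/w_{33})$ for an absolute constant $C>0$. Thus $\hat F$ is constant, diagonal and of full rank. Its last diagonal entry is at most $33$ and the others are $O(\ee^{-n})$. Since $\kappa_{n^{1/\alpha}}\leq\ee^{n/8}$, it follows that $\Phi=O(\ee^{n/16})$.

Choose $M_2$ so that $M=\frac18\sqrt{n/(2\pi\log n)}$. Then $\eps=1/2$ and $t=n/8$, so $\Phi\,\ee^{-t}\to0$ as $m\to\infty$.

\paragraph{The loss}
Draw the data from $p_0$, and split $\cY$ into $2n$ intervals of equal probability. There are $2^{2n}=2^{32m}$ unions $A$ of these intervals. Label by them the $2^{32m}$ parameters $\theta^A\in\Theta$ whose last coordinate is $0$ and whose other coordinates lie in $\{\pi w\,i\,2^{-m}:i=0,\ldots,2^m-1\}$. For $A\neq A'$, the phases of the two densities differ on some block by an angle $\varphi\in[\pi2^{-m},\pi)$. Integrating over that block gives
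\begin{align*}
\|p_{\theta^A}-p_{\theta^{A'}}\|_1\geq\frac{2w}\pi\sin\frac\varphi2\geq2^{-m-6}\geq\rho:=M_2^{-1/\alpha}\, .
\end{align*}
The last inequality holds for large $m$, because $2^{(m+6)\alpha}=O(n^{(\log2)/2})=O(n^{0.35})$, whereas $M_2=M/17^\alpha$ is of order $\sqrt{n/\log n}$. Define
\begin{align*}
L(\mu,\nu):=\max_A\,\nu(A)\max\Big\{0,\,1-\frac{\|\mu-p_{\theta^A}\|_1}\rho\Big\}-\frac12\, .
\end{align*}
This loss has values in $[-1/2,1/2]$, and it satisfies~\eqref{eq_loss} since
\begin{align*}
|L(\mu,\nu)-L(\mu',\nu)|\leq\min\{1,\|\mu-\mu'\|_1/\rho\}\leq M_2\|\mu-\mu'\|_1^\alpha\, .
\end{align*}

\paragraph{The generalisation error}
As the densities $p_{\theta^A}$ are at distance at least $\rho$ from each other, we have $\ell_{\theta^A}(y)=\mathbf 1_A(y)-1/2$. Given any training set, let $A$ be the union of the intervals that contain a sample. It has probability at most $1/2$, so $R_n(\theta^A)-R(\theta^A)\geq1/2=\eps$. Hence the probability in Theorem~\ref{thm_main} equals $1$. \qed

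\end{document}
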